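# Arrival Order Suffices: One Finite-State Policy Is Throughput-Optimal for Preemptible Multiresource Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that runs multiresource jobs must decide which jobs to pack together. Known policies that reach full throughput under arbitrary packing constraints are of two kinds. MaxWeight and its relatives need no knowledge of the workload, but they compute with unbounded numbers such as queue lengths. Markovian Service Rate (MSR) policies have finitely many states, but they must be built for the arrival rates.

We show that neither is necessary. For every server with finitely many job types and free preemption, we construct one finite-state policy, *Lockstep*, that stabilizes every stationary ergodic workload with load $\rho<1$ in which all types arrive. Lockstep observes only which of two jobs arrived first and whether a type is nearly out of jobs. For Poisson arrivals and light-tailed sizes, along any heavy-traffic direction whose bottlenecks involve all types, its mean response time is $O(1/(1-\rho))$. Outside finitely many hyperplanes of such directions, it equals that of a resource-pooled M/G/1 queue up to an additive $O(\log\frac1{1-\rho})$. The constants can be very large.

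We also prove a converse for finite-state policies that see a bounded number of the oldest jobs of each type and serve each type in arrival order. On an 83-core server with 5-core and 7-core jobs, no such policy is throughput-optimal if it is non-preemptive, ignores arrival order across types, or has no memory.

## 1 Introduction

A data center job reserves cores, memory and other resources while it runs. Jobs can share a server only if their combined demands fit. The scheduler's choice of packings therefore determines both response times and the load that the server can sustain.

Chen, Grosof and Berg [1] showed that a very simple mechanism can sustain any feasible load. Their MSR policies move among a few precomputed schedules according to a finite Markov chain. However, their theorem concerns the *class* of MSR policies: a different policy is chosen for each workload. They close by asking for tractable policies with some dependence on the queue, and point to MSR with BackFilling as a candidate. This paper determines what a finite-state policy can achieve with the information that BackFilling uses.

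### 1.1 The Problem: Counting Jobs or Knowing the Workload

Consider 83 cores, type-1 jobs that need 5 cores, and type-2 jobs that need 7. Write $(u_1,u_2)$ for the numbers of running jobs. If the two types bring similar loads, a nearly saturated server must spend almost all of its time on $(4,9)$ and $(11,4)$. If type 2 brings four times the load of type 1, it must use $(1,11)$ and $(4,9)$ instead. Any fixed fraction of time on a wrong schedule costs throughput.

A single policy must therefore find the right schedules and then err with vanishing frequency. MaxWeight does this by letting its weights grow without bound. A finite-state estimator of the arrival rates, in contrast, keeps making mistakes at a positive rate [2].

### 1.2 Our Goal: One Finite-State Policy for All Workloads

Heuristics such as First-Fit, Most Servers First and Quickswap [3] neither keep large counts nor know the rates. They inspect the first few jobs of each type and remember a bounded amount of state. We call such policies *view-driven MSR (vMSR)* policies. We ask whether a vMSR policy can be throughput-optimal on every server and, if so, what response time it can achieve.

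### 1.3 Our Solution: Lockstep

Lockstep advances all job types through the arrival sequence at the same speed. Whenever it succeeds, it serves the types in proportion to their loads without having measured them. We cut the capacity region into finitely many *cells*, shaped so that $K-1$ comparisons keep $K$ types together for every workload in the cell. Lockstep tries the cells in turn, moving on whenever a type runs short.

- In Section 5, we prove that Lockstep is throughput-optimal under free preemption, even for bursty arrivals and heavy-tailed sizes of finite mean.
- In Section 6, we analyze its response time for light-tailed Poisson workloads whose bottlenecks involve all types. In generic directions we obtain the Pollaczek–Khinchine formula up to a logarithmic error.
- In Section 7, we prove that vMSR policies need all three of Lockstep's ingredients: arrival order, preemption and memory. In particular, no vMSR variant of First-Fit or Quickswap that remains non-preemptive is throughput-optimal on all servers.

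**Table 1.** Policies for general packing constraints.

| Policy | Finite state | Needs rates | One policy is throughput-optimal | Preemption |
|---|---|---|---|---|
| MaxWeight [4, 5] | no | no | yes | yes |
| Randomized-Timers [6] | no | no | yes | no |
| MSR [1] | yes | yes | no (the class is) | optional |
| Any non-preemptive vMSR policy | yes | no | **no (Theorem 3)** | no |
| **Lockstep** | **yes** | **no** | **yes (Theorem 1)** | yes |

## 2 Prior Work

**Throughput-Optimal Scheduling.** General throughput-optimal policies use queue lengths [4, 5, 6], waiting times [7], learned rates [8], or known rates [1]. Recent work also covers continuous resource demands [9]. To our knowledge, no finite-state policy without rate information was known to be throughput-optimal for arbitrary packing constraints.

**Scheduling with Little Information.** The closest work is by Mohan, Gopalan and Kumar [10]. They achieve full throughput from empty/nonempty bits on path graphs and certain clusters of cliques, and note that it is unclear whether such policies extend to general networks. Longest-Queue-First uses only comparisons, and is throughput-optimal under a local pooling condition [11]. For multiserver jobs, ServerFilling [12] is throughput-optimal for power-of-two demands, and Quickswap [3] is throughput-optimal when jobs need one core or all of them. Each of these results restricts the constraints.

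**Resource Pooling.** Under complete resource pooling, MaxWeight minimizes workload in heavy traffic [5]. Finite-skip policies match a pooled M/G/1 queue when the server can always be filled [12]. The SEB policy [13] uses known sizes and rates to keep the work of different types in proportion. Under additional assumptions it achieves optimal heavy-traffic mean response time. Lockstep keeps the types in proportion without this knowledge, and its benchmark is the pooled first-come-first-served (FCFS) queue.

**Techniques.** Our cells come from vertical decomposition, a standard tool in computational geometry [14]. Trying controllers in turn is an idea from switching adaptive control [15]. We realize average schedules by Carathéodory mixtures as in [1], and argue backward in time in the manner of Loynes [16]. The converse uses induced chains at a boundary [17], and saturated systems with unrevealed job types [18, 19].

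## 3 Model

### 3.1 Multiresource Jobs

There are $K\ge2$ job types. A *schedule* $u\in\mathbb Z_+^K$ gives the number of running jobs of each type, and each running job is served at rate 1. The set $\mathcal S$ of feasible schedules is finite, is closed under removing jobs, and contains every unit vector. This includes every multiresource server. Let $\beta=\max_{u\in\mathcal S}\max_i u_i$. We can write

$$\mathrm{Conv}(\mathcal S)=\{y\ge0:\langle w,y\rangle\le1\text{ for all }w\in\mathcal W\},\tag{1}$$

where each $w\in\mathcal W$ is nonnegative and defines a facet $F_w$ on which $\langle w,y\rangle=1$.

### 3.2 Arrival Process

The system starts empty. Let $A_i(t)$ and $X_i(t)$ be the number and total size of type-$i$ arrivals in $(0,t]$. A *workload* is a stationary ergodic marked point process of jobs, independent of the policy's randomness, with

$$\lambda_i=\mathbb E[A_i(1)]\in(0,\infty),\qquad r_i=\mathbb E[X_i(1)]\in(0,\infty)\qquad\text{for every }i.$$

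Sizes are positive, and simultaneous arrivals are placed in a fixed order. The *load* is $\rho=\max_w\langle w,r\rangle$, and we write $\epsilon=1-\rho$. No policy is stable if $\rho>1$.

A workload is *light-tailed Poisson* if the types arrive as independent Poisson processes and type-$i$ sizes are i.i.d. copies of a variable $S_i$ with a finite exponential moment.

### 3.3 Scheduling Policies

Fix a depth $b\ge\beta$. The *view* lists, in arrival order, the types of the $\min(Q_i,b)$ oldest jobs of each type $i$. Here $Q_i$ is the number of type-$i$ jobs in the system. There are finitely many views.

**Definition 1 (vMSR Policies).** A vMSR policy has a finite set of modulating states and a Poisson clock of rate $\alpha$. The *events* are clock ticks, type-$i$ completions, and those type-$i$ arrivals that change the view. At each event, the next modulating state is drawn from a distribution that depends only on the old state, the kind of event, and the new view. The schedule $u$ is a function of the modulating state and the view, with $u_i\le Q_i$. The $u_i$ oldest type-$i$ jobs run.

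A vMSR policy is:

- *order-blind* if it uses the view only through the numbers $\min(Q_i,b)$;
- *non-preemptive* if every job runs to completion once started;
- *memoryless* if it has one modulating state.

FCFS, First-Fit, Most Servers First and the Quickswap policies are vMSR policies. So are the preemptive and non-preemptive MSR policies constructed in [1], with or without BackFilling.

### 3.4 Performance Metrics

Let $Q=\sum_iQ_i$. The system is *stable* if $\{Q(t)\}_{t\ge0}$ is tight. A policy is *throughput-optimal* if it is stable for every workload with $\rho<1$. Following Little's law, we set $\mathbb E[T]=\limsup_t\mathbb E[Q(t)]/\sum_i\lambda_i$.

For heavy traffic, we fix the size distributions and a direction $x>0$ with $\max_w\langle w,x\rangle=1$. We scale the arrival rates so that $r=\rho x$, with $\rho\in[1/2,1)$. A *bottleneck* is a $w\in\mathcal W$ with $\langle w,x\rangle=1$. We say that $x$ has *full bottlenecks* if every bottleneck has strictly positive entries. When there is one bottleneck, this is the usual complete resource pooling condition.

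For a bottleneck $w$, the *pooled queue* is a single FCFS server that receives the same jobs, with type-$i$ sizes multiplied by $w_i$. Let $Q^*(t)$ and $W^*(t)$ be its number of jobs and remaining work. Let $W(t)$ be the remaining work in the real system, weighted in the same way. Since $\langle w,u\rangle\le1$, every policy has $W(t)\ge W^*(t)$.

## 4 Overview of Results

**Stability Results.**

**Theorem 1.** *For every $\mathcal S$ and every clock rate $\alpha>0$, there is a preemptive vMSR policy, Lockstep, that is stable for every stationary ergodic workload with $r>0$ and $\rho<1$. It has view depth $\beta$, and its modulating state takes $O(K^3\log(\beta+1))$ bits. If the workload is also light-tailed Poisson, then $\sup_t\mathbb E[e^{cQ(t)}]<\infty$ for some $c>0$.*

**Response Time Results.**

**Theorem 2.** *Consider Lockstep under light-tailed Poisson workloads, along a direction $x$ with full bottlenecks.*

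*(a) $\sup_t\mathbb E[Q(t)]=O(1/\epsilon)$, and hence $\mathbb E[T]=O(1/\epsilon)$.*

*(b) There is a finite union of hyperplanes, determined by the policy alone, such that if $x$ lies outside it, then the bottleneck $w$ is unique and*

$$\sup_t\mathbb E\big[\,|Q(t)-Q^*(t)|+W(t)-W^*(t)\big]=O(\log(1/\epsilon)).$$

*In particular,*

$$\mathbb E[T]=\frac{\sum_i\lambda_iw_i^2\,\mathbb E[S_i^2]}{2(1-\rho)}+O\Big(\log\frac1{1-\rho}\Big).\tag{2}$$

In case (b), Lockstep therefore minimizes mean workload in heavy traffic, as MaxWeight does.

**Impossibility Results.**

**Theorem 3.** *Let $\mathcal S=\{u\in\mathbb Z_+^2:5u_1+7u_2\le83\}$, with Poisson arrivals and exponential sizes of mean 1. Suppose a vMSR policy is (a) order-blind, (b) non-preemptive, or (c) memoryless. Then there are arrival rates $\lambda>0$ with $\rho<1$ for which $\limsup_t\mathbb E[Q(t)]/t>0$. In particular, the policy is not throughput-optimal.*

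This holds for every view depth, and in cases (a) and (b) for any finite number of states.

**Scope.** Lockstep searches a long list of cells. Its transition table is large, and the constants in Theorem 2 can be exponential in the length of the list. Our proofs apply to any list in which some cell contains $r$, so approximate knowledge of the workload can be used to shorten it. Theorem 3 does not cover policies that use size estimates or react to arrivals outside their view.

## 5 The Lockstep Policy

### 5.1 Cells

Write $y_{<k}=(y_1,\dots,y_{k-1})$, and define $y_{\le k}$ similarly.

**Definition 2 (Cells).** A *cell* consists of a normal $w\in\mathcal W$, a numbering of the types, and linear functions $f_k^-,f_k^+:\mathbb R^{k-1}\to\mathbb R$ for $2\le k\le K$. Set $\mathcal C_1=[0,\infty)$ and

$$\mathcal C_k=\{y\in\mathbb R^k:\ y_{<k}\in\mathcal C_{k-1},\ \ f_k^-(y_{<k})\le y_k\le f_k^+(y_{<k})\}.$$

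We require that $f_k^-\le f_k^+$ on $\mathcal C_{k-1}$, and that $\mathcal C_K$ lies in the cone generated by $F_w$. The cell *fits* the workload if $r\in\mathcal C_K$.

**Lemma 4.** *The orthant $\mathbb R_+^K$ can be covered by at most $K|\mathcal W|(|\mathcal W|+2K)^{2K}$ cells.*

*Proof.* Choose a normal $w$ and a type, and number that type 1. The cone

$$\{y:\ 0\le y_k\le y_1\ \ \forall k\ge2,\quad\langle w',y\rangle\le\langle w,y\rangle\ \ \forall w'\in\mathcal W\}$$

lies in the cone of $F_w$ and is defined by at most $n=|\mathcal W|+2K$ inequalities. These $K|\mathcal W|$ cones cover the orthant.

We show by induction that any nonzero cone $P\subseteq\{y\in\mathbb R^k:0\le y_i\le y_1\ \forall i\}$ defined by at most $n$ homogeneous linear inequalities is a union of at most $n^{2(k-1)}$ sets of the form $\mathcal C_k$. For $k=1$ we have $P=\mathcal C_1$.

For $k>1$, the inequalities involving $y_k$ are floors $y_k\ge\phi(y_{<k})$ and ceilings $y_k\le\psi(y_{<k})$. Both kinds occur, because $0\le y_k\le y_1$ on $P$. For each pair $(\phi,\psi)$, define $P_{\phi\psi}\subseteq\mathbb R^{k-1}$ by the inequalities not involving $y_k$, together with the conditions that $\phi$ is a largest floor, $\psi$ is a smallest ceiling, and $\phi\le\psi$. This takes at most $n$ inequalities, and

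$$P=\bigcup_{\phi,\psi}\{y:\ y_{<k}\in P_{\phi\psi},\ \phi(y_{<k})\le y_k\le\psi(y_{<k})\}.$$

Discard the pairs with $P_{\phi\psi}=\{0\}$. Apply the induction hypothesis to the others, with $f_k^-=\phi$ and $f_k^+=\psi$. ∎

Each sign vector $\sigma=(\sigma_2,\dots,\sigma_K)$ defines a *corner* of a cell. Set $y_1=1$ and $y_k=f_k^{\sigma_k}(y_{<k})$, and let $v^\sigma=y/\langle w,y\rangle$. Then

$$v^\sigma\in F_w\cap\mathcal C_K,\qquad v_1^\sigma>0,\qquad v_k^\sigma=f_k^{\sigma_k}(v^\sigma_{<k}).\tag{3}$$

By Carathéodory's theorem, $v^\sigma$ is the mean of a distribution on at most $K$ schedules in $F_w$. We fix one such distribution for each corner.

The last identity in (3) is linear and involves only the sign $\sigma_k$. While $\sigma_k$ is fixed, the identity therefore holds for the time-averaged corner, however the other signs vary. This lets $K-1$ feedback rules act at once without interfering.

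### 5.2 Definition of the Policy

Lockstep cycles through the cells of Lemma 4 in a fixed order. It runs two phases for each cell, using that cell's numbering of the types.

1. **Align.** Clear all marks. Run only the oldest job in the system, and mark type $i$ whenever that job has type $i$. End at the first tick after all types have been marked.
2. **Track.** At that tick and each later one, set $\sigma_k=+$ if the oldest type-$k$ job is ahead of the oldest type-1 job, and $\sigma_k=-$ otherwise. Draw a schedule with mean $v^\sigma$ and use it until the next tick. End as soon as some type has fewer than $\beta$ jobs, which may be immediately.

The modulating state consists of the cell index and either the marks or the drawn schedule. We have $|\mathcal S|\le(\beta+1)^K$ and $|\mathcal W|\le|\mathcal S|^K$, so Lemma 4 gives the memory bound in Theorem 1.

### 5.3 Sample-Path Analysis

Let $h_i(t)$ be the arrival time of the oldest type-$i$ job present at time $t$, or $t$ if there is none. Each $h_i$ is nondecreasing. Define

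$$h(t)=\min_ih_i(t),\qquad a(t)=t-h(t),\qquad\mathrm{sp}(t)=\max_ih_i(t)-h(t).$$

We call $a$ the *age* and $\mathrm{sp}$ the *spread*. The age grows at rate at most 1. Let $Y_i(t)$ be the total service given to type $i$, and let $V_i=X_i-Y_i$ be its remaining work.

**Noise.** From a tick at which a schedule is drawn until the next tick, let $e(t)$ be the drawn schedule minus its mean, even if the phase ends in between. At other times let $e(t)=0$. Put $M(t)=\int_0^te$, and let $\Pi(t)$ count the ticks.

Let $N(s,t)$ be 1 plus the largest oscillation on $[s,t]$, including any jump at $s$, of the processes

$$A_i(\tau)-\lambda_i\tau,\qquad X_i(\tau)-r_i\tau,\qquad\Pi(\tau)-\alpha\tau,\qquad M_i(\tau).$$

An interval is *$(B,\theta)$-regular* if $N(s,s')\le B+\theta(s'-s)$ on each of its subintervals $[s,s']$. We treat two settings together.

- In the *general setting*, $\theta=0$. Every interval $[s,t]$ is then regular with $B=N(s,t)$.
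- In the *generic setting*, $x$ has full bottlenecks and $x_k\ne f_k^\pm(x_{<k})$ for every cell and every $k$. Here $\theta>0$ is a small constant. The excluded equalities are the hyperplanes of Theorem 2(b).

Constants in $O(\cdot)$ may depend on the cells, $\alpha$, $x$, and upper and lower bounds on the $\lambda_i$ and $r_i$. They do not depend on $B$, $\theta$, $\epsilon$, time, or the sample path. In finitely many places we absorb a term $O(\theta y)$ into $y$, and these determine how small $\theta$ must be.

Three facts hold within a regular interval.

- **(R1)** Every arriving job has size at most $B$.
- **(R2)** A subinterval without ticks, or without type-$i$ arrivals, has length $O(B)$.
- **(R3)** The number and total size of the arrivals in a subinterval of length $\ell$ are $O(\ell+B)$. Conversely, if the type-$i$ jobs arriving in its interior have total size $z$, then $\ell=O(z+B)$.

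Suppose $[h(t),t]$ is regular. All type-$i$ jobs that arrived before $h_i(t)$ are complete. Jobs behind the oldest type-$i$ job have run only while that job was running, so by (R1) they have received at most $\beta B$ service in total. Hence

$$Y_i(t)=X_i(h_i(t))+O(B),\tag{4}$$

and (R3) gives

$$V_i(t)=O(t-h_i(t)+B),\qquad t-h_i(t)=O(V_i(t)+B).\tag{5}$$

In Lemmas 5–7, an Align phase starts at $s_0$, the following Track phase starts at $s_1$, and $[h(s_0),t]$ is regular. A phase includes its end time.

**Lemma 5.** *If $t$ is in the Align phase, then $t-s_0=O(a(s_0)+B)$. If $t=s_1$, then also $\mathrm{sp}(t)=O(B)$.*

*Proof.* Let $g$ be the first time by which every type has had a job present during $[s_0,g]$. By (R2), $\min(g,t)-s_0=O(B)$. Suppose $g<t$. The jobs arriving in $[h(s_0),g]$ have total size $O(a(s_0)+B)$, and the server works on them until they are gone. By then all types are marked, and the next tick takes $O(B)$ more time. This proves the first claim.

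Now let $t=s_1$, and let $J$ be the job that caused type $i$ to be marked. Type-$i$ jobs that arrived after $h(t)$ received no service in this phase. Before the phase, they ran only while $J$ ran. They have therefore received at most $\beta B$ service in total. Those arriving in $(h(t),h_i(t))$ are complete, so (R3) gives $h_i(t)-h(t)=O(B)$. ∎

The next lemma is the main step. In the general setting, it allows $r$ to lie on the boundary of the cell.

**Lemma 6.** *Let $t$ be in the Track phase, let $k\ge2$, and suppose $r_{<k}\in\mathcal C_{k-1}$.*

*(i) If $r_{\le k}\in\mathcal C_k$, then $h_k(t)-h_1(t)=O(B)$.*

*(ii) In the generic setting, if $r_{\le k}\notin\mathcal C_k$, then $t-s_1=O(a(t)+B)$.*

*Proof.* Take $s_1\le s\le s'\le t$, and let $\delta_j=h_j(s')-h_j(s)$. Every drawn schedule is fully used during the phase. By (4) and regularity,

$$\int_s^{s'}v_j^\sigma=r_j\delta_j+O\big(B+\theta\delta_j+\theta(s'-s)\big).$$

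The corners are bounded, and their first coordinates are bounded away from 0. Absorbing the $\theta$ terms gives

$$s'-s=O(\delta_1+B),\qquad\delta_j=O(s'-s+B),\qquad\int_s^{s'}v_j^\sigma=r_j\delta_j+O(B+\theta\delta_1).\tag{6}$$

By induction on $k$, part (i) gives $\delta_j=\delta_1+O(B)$ for all $j<k$. Let $Z=h_k-h_1$. Applying the linear map $y\mapsto y_k-f_k^\pm(y_{<k})$ to (6) yields, for either sign,

$$r_k\big(Z(s')-Z(s)\big)=\int_s^{s'}\!\big(v_k^\sigma-f_k^\pm(v_{<k}^\sigma)\big)+\big(f_k^\pm(r_{<k})-r_k\big)\delta_1+O(B+\theta\delta_1).\tag{7}$$

(i) Suppose $\sigma_k=+$ throughout $[s,s')$, and use the sign $+$ in (7). The integral vanishes by (3). The coefficient of $\delta_1$ is nonnegative, and in the generic setting it is bounded away from 0. In both settings, then, $Z(s')\ge Z(s)-O(B)$.

Now consider the last tick in $[s_1,t]$ at which $\sigma_k$ was set to $-$. At that tick $Z\ge0$. If there is no such tick, start instead from $s_1$, where $Z\ge-O(B)$ by Lemma 5. Up to the next tick, $Z$ changes by $O(B)$, by (R2) and (6). From then until $t$ we have $\sigma_k=+$. Hence $Z(t)\ge-O(B)$. Exchanging the signs gives $Z(t)\le O(B)$.

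(ii) Suppose $r_k>f_k^+(r_{<k})$, and apply (7) with the sign $+$ on $[s_1,t]$. The integrand is nonpositive because $v^\sigma\in\mathcal C_K$. The coefficient of $\delta_1$ is negative and bounded away from 0. Thus

$$\delta_1=O(|Z(t)|+|Z(s_1)|+B)=O(a(t)+B),$$

and (6) gives the claim. The case $r_k<f_k^-(r_{<k})$ is symmetric. ∎

**Lemma 7.** *Let $t$ be in the Track phase.*

*(i) In the general setting, $t-s_1=O((a(s_1)+B)/\epsilon)$.*

*(ii) In the general setting with full bottlenecks, $a(t)=O(a(s_1)+B)$.*

*(iii) In the generic setting, if the cell does not fit, then $t-s_1=O(a(s_1)+B)$.*

*(iv) In either setting, if the cell fits, then $\mathrm{sp}(t)=O(B)$. If in addition the phase ends at $t$, then $a(t)=O(B)$.*

*Proof.* Let $w$ be the cell's normal. Every schedule used in the phase has $\langle w,u\rangle=1$. Bounding $V(s_1)$ by (5), we get

$$\langle w,V(t)\rangle+(1-\langle w,r\rangle)(t-s_1)=O\big(a(s_1)+B+\theta(t-s_1)\big).\tag{8}$$

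Both terms on the left are nonnegative, and $1-\langle w,r\rangle\ge\epsilon$. This proves (i).

If $w$ is not a bottleneck, then $1-\langle w,r\rangle\ge1-\langle w,x\rangle>0$. In that case (8) gives $t-s_1=O(a(s_1)+B)$, which proves (ii) and (iii). If $w$ is a bottleneck, then $w>0$, so (8) and (5) give

$$a(t)=O\big(a(s_1)+B+\theta(t-s_1)\big).$$

For $\theta=0$ this is (ii). For (iii), substitute it into Lemma 6(ii), applied to the first $k$ with $r_{\le k}\notin\mathcal C_k$.

The spread bound in (iv) follows from Lemma 6(i). When the phase ends, some type $i$ has fewer than $\beta$ jobs, so $V_i(t)\le\beta B$. By (5), $t-h_i(t)=O(B)$, and the spread bound gives $a(t)=O(B)$. ∎

A *checkpoint* is either time 0 or the end of a Track phase whose cell fits.

**Lemma 8.** *Let $s$ be a checkpoint, let $t\ge s$ be no later than the next checkpoint, and let $[h(s),t]$ be regular.*

*(i) In either setting, if $t$ is the next checkpoint, then $a(t)=O(B)$.*

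*(ii) In the general setting, $t-s\le\Gamma(a(s)+B)$ for a deterministic $\Gamma<\infty$ that may depend on $\epsilon$.*

*(iii) In the general setting with full bottlenecks, we can take $\Gamma=O(1/\epsilon)$, and $a(t)=O(a(s)+B)$.*

*(iv) In the generic setting, $a(t)=O(a(s)+B)$ up to the start of the next fitting Track phase, and $\mathrm{sp}(t)=O(B)$ during it.*

*Proof.* Some cell fits, so the number of phases between checkpoints is at most twice the length of the list. Apply Lemmas 5 and 7 to these phases in turn, using that the age grows at rate at most 1. ∎

Wrong cells can thus multiply the age by a large factor. The next fitting cell returns it to the level of the noise, however large it has become.

### 5.4 Throughput-Optimality of Lockstep

For $0<\eta\le1$, define

$$B_\eta(t)=\sup_{0\le d\le t}\big(N(t-d,t)-\eta d\big).$$

**Lemma 9.** *For every workload and every $\eta$, the family $\{B_\eta(t)\}_{t\ge0}$ is tight. For light-tailed Poisson workloads there are $C,c>0$, uniform in the heavy-traffic scaling, such that*

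$$\mathbb P(N(s,s+d)>z)\le C\exp\Big(\!-\frac{cz^2}{z+d+1}\Big),\qquad\mathbb P(B_\eta(t)>z)\le Ce^{-c\eta z}.\tag{9}$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Fix $t$. List the checkpoints in $[0,t]$ in reverse order as $t_0,t_1,\dots$, padding the list with zeros. Put

$$d_j=t-h(t_j),\qquad N_j=N(t-d_j,t),\qquad t_{-1}=t,\qquad d_{-1}=0.$$

Both $d_j$ and $N_j$ are nondecreasing in $j$, and $d_j\le t$. In the general setting, Lemma 8 gives $a(t_j)=O(N_{j+1})$ and $t_{j-1}-t_j\le\Gamma(a(t_j)+N_j)$. Hence, for some $\Gamma'\ge1$ with $\Gamma'=O(\Gamma+1)$,

$$d_j-d_{j-1}\le t_{j-1}-t_j+a(t_j)\le\Gamma'N_{j+1}\qquad(j\ge0).$$

Choose $\eta=1/(8\Gamma')$. The right side is then at most $\Gamma'B_\eta(t)+d_{j+1}/8$. Multiply by $2^{-j}$ and sum over $j\ge0$. With $\Sigma=\sum_{j\ge0}2^{-j}d_j<\infty$, this gives

$$\Sigma/2\le2\Gamma'B_\eta(t)+\Sigma/4.$$

Thus $\Sigma\le B_\eta(t)/\eta$, and so

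$$a(t)\le d_1\le2B_\eta(t)/\eta,\qquad N_1\le3B_\eta(t).\tag{10}$$

Every job present at $t$ arrived in $[h(t),t]$, so $Q(t)=O(B_\eta(t)/\eta)$ by (R3). Lemma 9 now gives tightness for every workload, and an exponential moment in the light-tailed Poisson case. ∎

## 6 Response Time Bounds for Lockstep

We keep the notation of the preceding proof.

*Proof of Theorem 2(a).* By Lemma 8(iii), we can take $\eta$ to be a constant multiple of $\epsilon$. The same lemma and (10) give

$$a(t)=O(a(t_0)+N_0)=O(N_1)=O(B_\eta(t)).$$

The number and total size of the arrivals in $[h(t),t]$ are therefore $O(B_\eta(t))$. By (9), $\mathbb E[B_\eta(t)]=O(1/\epsilon)$ uniformly in $t$. ∎

*Proof of Theorem 2(b).* We work in the generic setting. The direction $x$ is interior to every fitting cell, and hence to the cone of that cell's facet. So the bottleneck $w$ is unique, and every fitting cell has normal $w$.

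*Choosing a regular window.* Let $B$ be the least number for which $[(t-\epsilon^{-4})^+,t]$ is $(B,\theta)$-regular. Round each subinterval outward to integer endpoints. A union bound with (9) gives, for $z\ge1$,

$$\mathbb P(B>z+2\theta)\le C\epsilon^{-4}\sum_{n\ge1}\exp\Big(\!-\frac{c(z+\theta n)^2}{z+\theta n+n+1}\Big)\le C'\epsilon^{-4}e^{-c'z},$$

where $C',c'$ depend on the fixed constant $\theta$. Hence $\mathbb E[B]=O(\log(1/\epsilon))$.

We have $W^*(t)\le W(t)$, and $W(t)$ is at most the weighted work arriving in $[h(t),t]$. The pooled FCFS queue therefore contains no job older than $h(t)$. By part (a), all of $Q,Q^*,W,W^*$ are $O(B_\eta(t))$ at time $t$. By (9) and (10), $\mathbb P(d_1>\epsilon^{-4})\le Ce^{-c/\epsilon^2}$. By Cauchy–Schwarz, this event contributes $O(1)$ to the expectation. We may thus assume that $[h(t_1),t]$ is $(B,\theta)$-regular.

*Comparing work.* Lemma 8(i) gives $a(t_0)=O(B)$. Let $s$ be the start of the next fitting Track phase, or $t$ if that is earlier. Lemma 8(iv) gives $a(s)=O(B)$, and hence $W(s)=O(B)$. On $[s,t]$ the real system completes weighted work at rate 1, so $W-W^*$ does not increase. Therefore

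$$0\le W(t)-W^*(t)=O(B).$$

Lemma 8(iv) also gives $\mathrm{sp}(t)=O(B)$, using $\mathrm{sp}\le a$ when $s=t$.

*Comparing jobs.* Write $h=h(t)$. Let $h^*\ge h$ be the arrival time of the oldest job in the pooled queue, or $t$ if it is empty. By (4), (R1), (R3) and the spread bound,

$$W(t)=\langle w,X(t)-X(h)\rangle+O(B),\qquad W^*(t)=\langle w,X(t)-X(h^*)\rangle+O(B).$$

Hence $h^*-h=O(B)$ by (R3).

Suppose a type-$i$ job that arrived at time $g\ge h$ has been started in the real system. When it started, it was among the $\beta$ oldest jobs of its type. So

$$X_i(g)\le Y_i(t)+\beta B=X_i(h)+O(B),$$

which gives $g-h=O(B)$.

Both systems have thus finished all jobs that arrived before $h$, and both hold all jobs that arrived after $h+O(B)$. By (R3), $|Q(t)-Q^*(t)|=O(B)$. Taking expectations proves the first claim. Formula (2) follows from the Pollaczek–Khinchine formula for the pooled queue. ∎

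## 7 Order, Preemption and Memory Are All Needed

We now consider the server of Theorem 3, for which $\beta=16$ and $r=\lambda$. We use three facets.

| Facet | Endpoints | Normal |
|---|---|---|
| $F'$ | $(1,11),\ (4,9)$ | $w'=(2,3)/35$ |
| $F$ | $v^-=(4,9),\ v^+=(11,4)$ | $w=(5,7)/83$ |
| $F''$ | $(11,4),\ (15,1)$ | $w''=(3,4)/49$ |

The outer two inequalities are valid by integrality, since $2u_1+3u_2\le33.2+0.2u_2<36$ and $3u_1+4u_2\le49.8$ on $\mathcal S$. The only schedules in $F$ are $v^\pm$. We call every other schedule *wasteful*.

Let $U(t)=\int_0^t(1-\langle w,u\rangle)$ be the cumulative *wastage*. For $\lambda=(1-\epsilon)x$ with $x\in F$,

$$\sum_iw_i\big(Q_i(t)-Q_i(0)\big)+\epsilon t-U(t)\quad\text{is a martingale with variance }O(t).\tag{11}$$

Fix a vMSR policy. Throughout this section and Appendices B and C, we assume for contradiction that

$$\mathbb E[Q(t)]=o(t)\quad\text{for every }\lambda>0\text{ with }\rho<1.\tag{12}$$

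The set of reachable states does not depend on $\lambda>0$. By (12) and Fatou's lemma, $Q(t)$ cannot grow linearly with positive probability from any reachable state when $\rho<1$.

Call a state *short* if some $Q_i<b$. Let $L_2$ be the number of type-2 jobs ahead of every type-1 job, and define $L_1$ symmetrically. We use the following fact several times.

**Overtaking bound.** The number of jobs of its own type that arrive after a given job and leave before it is stochastically bounded by a geometric variable with parameter $1/\beta$. Indeed, the job runs whenever a younger job of its type runs. Each completion among these jobs is therefore its own with probability at least $1/\beta$.

While the view is $2^b1^b$, meaning $b$ type-2 jobs followed by $b$ type-1 jobs, arrivals are not events. The modulating state then follows a finite Markov chain $\Phi$ that does not depend on $\lambda$. Each closed class of $\Phi$ has a stationary mean schedule $\bar u$. Call the class *slow* if $\bar u_1<4$. A slow class has $\langle w,\bar u\rangle<1$.

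The first lemma says that a shortage is expensive. The policy must allow for the possibility that the short type has a low arrival rate, and allowing for it causes long periods of wastage.

**Lemma 10.** *The chain $\Phi$ has a slow class. Moreover, there are $c,z_0>0$ such that, for every $\lambda\in[5,11]^2$ and from every reachable state with $Q_1<b$ and $L_2\ge z\ge z_0$, we have $\mathbb E[U(z)]\ge cz$. Both statements also hold with the types exchanged.*

*Proof.* See Appendix B. ∎

The *prefix* is the shortest initial part of the queue that contains $b$ jobs of each type, or the whole queue if there is no such part. The types of the jobs behind the prefix have not affected the policy, so we can leave them unrevealed and i.i.d. The *reduced state* consists of the modulating state, the prefix, and the number of jobs behind it. It is a Markov chain.

Fix $x\in F$ with $x_1,x_2\ge6$, different from the finitely many class means of $\Phi$. Let $\lambda=(1-\epsilon)x$ with $0<\epsilon\le1/6$. The second lemma says that shortages cannot be avoided cheaply.

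**Lemma 11.** *Suppose the policy is order-blind or non-preemptive. There are $C,c>0$ such that, for all large $n$, all such $\epsilon$, and every reachable reduced state with at most $n$ jobs,*

$$\mathbb E[U(Cn)]/n+\mathbb P(\text{the system is short at some time in }[0,Cn])\ge c.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* We claim that there are $C_2\ge1$ and $c_2>0$ such that, for all small $\epsilon$ and from every reachable reduced state with $n$ jobs,

$$\mathbb E[U(C_2(n+1))]\ge c_2(n+1).\tag{13}$$

*Cases (a) and (b).* For bounded $n$, there is a probability bounded below that no type-1 job arrives in one time unit and the remaining type-1 sizes total less than $1/2$. On that event $u_1=0$ for half a time unit. So if (13) fails, there is a sequence of states with $n\to\infty$, $\epsilon\to0$ and $\mathbb E[U(C_2(n+1))]=o(n)$. We take $C_2=20C+2$, with $C$ from Lemma 11.

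At time $n$ there are at most $20n$ jobs, with probability tending to 1. Apply Lemma 11 at that time. With probability bounded below, the system is short at some time in $[n,(20C+1)n]$. Let $s$ be the first such time.

Outside an event of vanishing probability, the following hold. By (11), $Q(s)\ge5n/7-o(n)$. If $Q_1(s)<b$, the overtaking bound shows that only $o(n)$ type-1 jobs arrived between $\max(h_1(s),0)$ and $s$. Since $s\ge n$, this implies $s-h_1(s)=o(n)$. Only $o(n)$ type-2 jobs arrived in that interval, so $L_2(s)\ge n/2$. Similarly, $Q_2(s)<b$ implies $L_1(s)\ge n/2$.

Lemma 10 now gives expected wastage $\Omega(n)$ during $[s,s+n/2]$, a contradiction.

*Case (c).* By Lemma 10, the schedules for the views $2^b1^b$ and $1^b2^b$ are wasteful. In any state, up to exchanging the types, either $Q_1<b$ or the $b$-th type-1 job is behind the $b$-th type-2 job.

Consider successive completions of the oldest type-1 job, with no other transitions in between. After at most $2b$ of them, either no type-1 job remains or the view is $2^b1^b$. Each such completion has rate 1 unless the schedule is already wasteful, and the total transition rate is bounded. Hence $\mathbb E[U(1)]$ is bounded below over all states, which gives (13) with $C_2=1$.

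*Conclusion.* Divide time into consecutive windows, where a window that starts with $n$ jobs has length $C_2(n+1)$. Summing (13) over the windows that start before $t$ gives

$$\mathbb E[U(t)]\ge\frac{c_2}{C_2}\,t-C_2\,\mathbb E\Big[1+\max_{s\le t}Q(s)\Big].$$

The last expectation is $o(t)$. To see this, apply (12) at the multiples of $\delta t$, bound the growth between them by the arrivals, and let $\delta\to0$. On the other hand, (11) and (12) give $\mathbb E[U(t)]=\epsilon t+o(t)$. For small $\epsilon<c_2/C_2$ this is a contradiction, so (12) is false.

Finally, $Q(t)/t$ is uniformly integrable, so stability would imply $\mathbb E[Q(t)]=o(t)$. ∎

The proof uses non-preemption only to exclude a direct move between $v^+$ and $v^-$. It therefore also covers vMSR policies with setup times, where preempted jobs hold their cores during additional modulating states.

## 8 Conclusion

With free preemption, a finite-state policy can stabilize every feasible workload of Section 3.2 by reading the order of the oldest jobs. For light-tailed Poisson workloads in generic directions with full bottlenecks, the same policy behaves like a pooled M/G/1 queue in heavy traffic. Without preemption, no vMSR policy is throughput-optimal on all servers, even with one resource and two job types.

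Two questions remain. The first is whether the cyclic search can be replaced by a pivoting rule with moderate constants. The second is how little must be added to the view, such as a marker in the queue, to make a non-preemptive finite-state policy throughput-optimal.

## References

[1] Z. Chen, I. Grosof, B. Berg. Improving multiresource job scheduling with Markovian service rate policies. *Proc. ACM Meas. Anal. Comput. Syst.* 9(2), 2025. arXiv:2412.08915.

[2] M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.* 41(3), 1970.

[3] Z. Chen, A. Anggraito, D. Olliaro, A. Marin, M. Ajmone Marsan, B. Berg, I. Grosof. Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893, 2025.

[4] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37(12), 1992.

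[5] A. Stolyar. MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic. *Ann. Appl. Probab.* 14(1), 2004.

[6] K. Psychas, J. Ghaderi. Randomized algorithms for scheduling multi-resource jobs in the cloud. *IEEE/ACM Trans. Netw.* 26(5), 2018.

[7] N. McKeown, A. Mekkittikul, V. Anantharam, J. Walrand. Achieving 100% throughput in an input-queued switch. *IEEE Trans. Commun.* 47(8), 1999.

[8] P. Promponas, V. Valls, L. Tassiulas. Throughput-optimal scheduling via rate learning. arXiv:2409.09198, 2024.

[9] H. Yao, W. Kowalik, I. Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.

[10] A. Mohan, A. Gopalan, A. Kumar. Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems. arXiv:2002.08141, 2020.

[11] A. Dimakis, J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits. *Adv. Appl. Probab.* 38(2), 2006.

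[12] I. Grosof, M. Harchol-Balter, A. Scheller-Wolf. WCFS: A new framework for analyzing multiserver systems. *Queueing Syst.* 102, 2022.

[13] R. Xie, Z. Scully, R. Righter, I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

[14] B. Chazelle, H. Edelsbrunner, L. Guibas, M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoret. Comput. Sci.* 84(1), 1991.

[15] M. Fu, B. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control* 31(12), 1986.

[16] R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58(3), 1962.

[17] G. Fayolle, V. Malyshev, M. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press, 1995.

[18] F. Baccelli, S. Foss. On the saturation rule for the stability of queues. *J. Appl. Probab.* 32(2), 1995.

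[19] I. Grosof, Y. Hong, M. Harchol-Balter, A. Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. *Perform. Eval.* 162, 2023.

## Appendix A: Proof of Lemma 9

For a centered Poisson or light-tailed compound Poisson process, the first bound in (9) follows from Doob's inequality applied to the exponential martingale.

The increment of $M$ between consecutive ticks is the product of a bounded, conditionally centered vector and an independent exponential time. These increments are martingale differences with uniformly exponential conditional tails, whatever the workload. Except with probability $Ce^{-cz}$, the interval $[s,s+d]$ contains at most $2\alpha d+z$ ticks. Bernstein's maximal inequality for that many increments gives the required bound at tick times. Between ticks, $M$ moves at rate at most $\beta$, and a tick-free subinterval has length at most $1/\alpha$ times the oscillation of $\Pi(\tau)-\alpha\tau$. This proves the first bound in (9).

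For the second bound, we may assume $\eta z\ge1$. If $B_\eta(t)>z$, then for some $j\ge0$,

$$N\big((t-2^{j+1}z/\eta)^+,\,t\big)>2^jz.$$

By the first bound, this has probability at most $C\exp(-c2^j\eta z/4)$. Summing over $j$ proves the claim.

For a general workload, this argument still applies to $\Pi$ and $M$. By the ergodic theorem applied backward in time, the oscillations of the centered $A_i$ and $X_i$ on $[t-d,t]$ are almost surely $o(d)$. Their contribution to $B_\eta(t)$ is thus bounded by a finite random variable whose law does not depend on $t$. ∎

## Appendix B: Proof of Lemma 10

Consider an *auxiliary system* with infinitely many type-2 jobs ahead of all type-1 jobs. Its modulating state $m$ and queue length $Q_1$ form a Markov chain, and $m$ follows $\Phi$ while $Q_1\ge b$. Let $D_i(t)$ count type-$i$ completions.

The real system can be coupled to agree with the auxiliary one until $L_2$ falls below $b$. Up to that time,

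$$L_2(t)\ge L_2(0)+A_2(h_1(t))-D_2(t),\tag{14}$$

where $A_2(s)=0$ for $s\le0$.

Call a pair $(m,k)$ with $k<b$ *deep* if it occurs as $(m,Q_1)$ in reachable states with arbitrarily large $L_2$. A deep pair exists, because any number of type-2 jobs can arrive first. There are finitely many pairs, so for some $z_0$, every reachable state with $Q_1<b$ and $L_2\ge z_0$ has a deep pair.

**Step 1: From a deep pair, the auxiliary chain can reach a slow class with $Q_1\ge b$.**

Suppose not. Then $\Phi$ cannot reach a slow class from any modulating state that the auxiliary chain visits with $Q_1\ge b$. Otherwise, arrivals could first raise $Q_1$ unnoticed, and the chain could then follow that path of $\Phi$.

Take $\lambda=(1-\epsilon')(2.5,10)$, where $(2.5,10)\in F'$. All closed classes accessible from the modulating states above have $\bar u_1\ge4$. So there is a $\tau$ such that, from each of these states, $\Phi$ makes at least $3.5\tau$ type-1 completions on average in time $\tau$. There is then a $k_0$ such that the auxiliary chain makes at least $3\tau$ on average whenever it starts with $Q_1>k_0$. Neither constant depends on $\epsilon'$.

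The mean change of $Q_1$ over time $\tau$ is thus at most $-\tau/2$ when $Q_1>k_0$, and at most $2.5\tau$ otherwise. The changes have bounded variance. By the martingale strong law, almost surely $Q_1(t)=o(t)$, and at least an asymptotic fraction $1/6$ of the times $j\tau$ have $Q_1\le k_0$.

From such a state, with probability bounded below, no type-1 job arrives for time $\tau$ and the remaining type-1 sizes total less than $\tau/2$. A second use of the strong law shows that $u_1=0$ for at least a long-run fraction $c_0>0$ of the time, where $c_0$ does not depend on $\epsilon'$. At those times $\langle w',u\rangle\le33/35$. Hence

$$\liminf_t\frac{\langle w',A(t)-D(t)\rangle}t\ge\frac{2c_0}{35}-\epsilon'\quad\text{almost surely.}$$

Choose $\epsilon'<2c_0/35$. Since $A_1-D_1=o(t)$, the difference $A_2-D_2$ grows linearly. The overtaking bound gives

$$A_1(t)-A_1(h_1(t))\le Q_1(t)+o(t)=o(t),$$

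so $t-h_1(t)=o(t)$. Therefore $A_2(h_1(t))-D_2(t)$ also grows linearly, and its infimum is almost surely finite.

Start the real system from a reachable state with this deep pair and with $L_2(0)$ large. By (14), the coupling lasts forever with positive probability. On that event $Q(t)$ grows linearly, which contradicts (12). This proves Step 1, and shows that a slow class exists.

**Step 2: Wastage.**

Let $\lambda\in[5,11]^2$. In a slow class, $\lambda_1-\bar u_1\ge1$. By the strong law, there is a $k_1$ such that, starting in a slow class with $Q_1\ge k_1$, the queue length $Q_1$ never falls below $b$ with probability at least $1/2$. On that event $U(t)/t\to1-\langle w,\bar u\rangle>0$. These statements are uniform in $\lambda$, because $\Phi$ does not depend on $\lambda$ and raising $\lambda_1$ above 5 only adds jobs.

By Step 1, each deep pair has a fixed finite sequence of transitions leading to such a state. This sequence occurs within one time unit with probability bounded below, uniformly in $\lambda$. So for large $z$, the auxiliary system accumulates wastage $\Omega(z)$ by time $z/(2\beta)$ with probability bounded below.

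Completions occur at rate at most $\beta$. If $L_2(0)\ge z$, the coupling therefore lasts until time $z/(2\beta)$ with probability tending to 1. Enlarging $z_0$ completes the proof.

For the exchanged statements, use $(13,2.5)\in F''$ and the fact that $\langle w'',u\rangle\le48/49$ when $u_2=0$. ∎

## Appendix C: Proof of Lemma 11

It suffices to find a $C$ for which no sequence of initial states and values of $\epsilon$, with $n\to\infty$, satisfies both

$$\mathbb E[U(Cn)]=o(n)\qquad\text{and}\qquad\mathbb P(\text{short by time }Cn)\to0.\tag{15}$$

Append all future arrivals to the queue at time 0. The resulting *saturated system* has infinitely many i.i.d. types behind its prefix, with probabilities proportional to $x$. Its law does not depend on $\epsilon$, and it agrees with the real system until the latter becomes short.

Under (15), the saturated system also has $\mathbb E[U(Cn)]=o(n)$. The real system cannot complete more jobs than it receives. So with probability tending to 1, the saturated system satisfies

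$$\int_0^{Cn}u_i\,dt\le(Cx_i+2)n\qquad(i=1,2).\tag{16}$$

From now on we work in the saturated system.

**Order-blind policies.** The modulating state follows $\Phi$, so the time-averaged schedule converges to the mean $\bar u$ of a closed class. Since $\bar u\ne x$, either $\langle w,\bar u\rangle<1$ or $\bar u_i>x_i$ for some $i$. The first case gives linear wastage, and the second violates (16) when $C$ is large. Both contradict (15).

**Non-preemptive policies.** Let $n_i$ be the number of type-$i$ jobs in the prefix, and define

$$G=\frac{n_2}{x_2}-\frac{n_1}{x_1},\qquad g(u)=\frac{u_1}{x_1}-\frac{u_2}{x_2}.$$

A completion removes one job from the prefix and may reveal a geometric number of new jobs. By Wald's identity, the new jobs contribute zero to $G$ on average. So $G$ has drift $g(u)$, and its jumps have bounded rate and bounded second moment.

We have $g(v^+)>0>g(v^-)$. Let $\gamma=\min|g(v^\pm)|$ and $\varphi(G)=\sqrt{G^2+H^2}$. Since $|\varphi'|\le1$ and $0\le\varphi''\le1/H$, the drift of $\varphi(G)$ is at most $\varphi'(G)g(u)+O(1/H)$.

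Call a state *inbound* if $u=v^+$ and $G<-H$, or if $u=v^-$ and $G>H$. Call the other states with $u\in\{v^+,v^-\}$ *outbound*. Fix $H$ large enough that the drift of $\varphi(G)$ is at most $-\gamma/2$ in inbound states. The drift is bounded in all states.

*Claim.* There is a $\tau$ such that, from any outbound state, the probability that the first change of schedule occurs at a finite time after $\tau$ is at most $1/2$.

To prove the claim, suppose $u=v^+$ and $G\ge-H$; the other case is symmetric. One of $n_1,n_2$ equals $b$, so $n_1$ is bounded in terms of $H$ and $b$.

Let the queue evolve with the schedule frozen at $v^+$. By the overtaking bound, the oldest type-1 job at time $t$ has rank $11t+o(t)$ among the original type-1 jobs. It was preceded by at least $11tx_2/x_1-o(t)$ type-2 jobs, and only $4t+o(t)$ type-2 jobs have left. Since $g(v^+)>0$, it follows that $L_2\to\infty$ almost surely. These estimates depend on the initial state only through the bounded number $n_1$. So for large $\tau$, uniformly over initial states, the frozen view equals $2^b1^b$ from time $\tau/2$ onward with probability at least $3/4$.

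On that event, the modulating state follows $\Phi$ from time $\tau/2$ until the first change of schedule. For a finite chain, the probability that the exit time from a given set is finite but exceeds $\tau/2$ is at most $1/4$ when $\tau$ is large. Adding the two failure probabilities proves the claim.

Say that the system has *committed* at time $t$ if its schedule is constantly $v^+$, or constantly $v^-$, from $t$ onward. The claim gives

$$\tfrac12\,\mathbb P(\text{outbound at }t)\le\mathbb P(\text{a change out of }v^\pm\text{ in }[t,t+\tau])+\mathbb P(\text{committed at }t).\tag{17}$$

Put $C_1=4/\gamma$, and integrate (17) over $[0,C_1n]$.

Without preemption, an event removes at most one running job. A change out of $v^\pm$ therefore leads to a wasteful schedule, which lasts at least until the next event. Events have bounded rate, so the expected number of such changes by time $C_1n+\tau$ is $O(\mathbb E[U(C_1n+\tau+1)])$. For $C>C_1$ this is $o(n)$. Hence the first term on the right of (17) integrates to $o(n)$.

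Since $v_1^+>x_1$ and $v_2^->x_2$, committing by time $C_1n$ violates (16) if $C$ is large enough. Hence the second term also integrates to $o(n)$.

The expected time spent in outbound or wasteful states during $[0,C_1n]$ is therefore $o(n)$. Since $|G(0)|\le n$, Dynkin's formula gives

$$0\le\mathbb E[\varphi(G(C_1n))]\le n+H-\frac\gamma2\,C_1n+o(n)=-n+o(n).$$

This contradiction rules out (15). ∎
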